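# A LOGARITHMIC ERROR BOUND FOR MULTISCALE DISCRETIZATIONS OF NONCONVEX VARIATIONAL PROBLEMS WITH STANDARD GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral functional of a vector-valued function and its gradient is minimized over nested piecewise linear spaces on a cube, with Dirichlet conditions. The integrand is assumed to be coercive with growth of order $p>1$, and locally Lipschitz with a polynomially growing constant. No convexity or ellipticity is required. It is shown that the minimum on level $r$ exceeds the infimum of the infinite-dimensional problem by at most $Cr^{-\alpha}$, where $C$ and $\alpha>0$ depend only on the dimensions and on the constants in the assumptions. A family of planar examples shows that a uniform bound of this kind cannot in general decay faster than a power of $r$. It follows that the infimum, and in particular the quasiconvex envelope of such an integrand, can be computed to any prescribed accuracy. The proof is based on a recursive sequence of coarse models. It also yields, for functions with bounded Hessian, a sufficient condition for quasiconvexity that involves only one finite grid.

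**Keywords:** nonconvex optimization, multiscale problems, recursive models, error estimates, quasiconvexity.

**AMS subject classifications.** 49J45, 49M25, 65N15, 90C26

## 1. Introduction

Multiscale optimization methods exploit the fact that one infinite-dimensional problem can be described on many grids. Their user must decide how many grids to employ. For elliptic problems, regularity theory supplies the answer. For nonconvex, non-elliptic problems there is usually no minimizer at all. Each new level may lower the objective by adding finer oscillations, and stagnation over several levels does not visibly exclude a substantial decrease later on.

This difficulty is present in the recursive trust-region framework of Gratton, Sartenaer and Toint [15], which motivated our work. Their convergence theory covers non-elliptic problems, but their complexity bound is mesh-independent only if the number of levels is assumed bounded (see the comments after their Theorem 4.10). Later developments such as [3, 6] also bound the effort needed to reach a critical point of a given discretization. Fantuzzi and Fuentes [14] approximate global minimizers for polynomial quasiconvex integrands, and obtain convergence under mesh refinement from a density argument, which gives no rate.

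Rates are known when the oscillations can be described in advance. This is so for scalar unknowns [5], and for multi-well energies whose infimum is approached by known laminates [7, 8, 20]. Even then convergence can be slow: for a singular perturbation of one four-well energy, it is slower than any power of the small parameter [24].

In general the infimum is governed by the quasiconvex envelope of the integrand [10, 21]. Quasiconvexity has in general no local characterization [17] and differs from rank-one convexity [25]. Error estimates exist for the rank-one convex and polyconvex envelopes [4, 13], but these only bracket the quasiconvex one. Convex relaxations are exact under additional structure, as in [16]. To our knowledge, no rate has been available for general vectorial integrands, nor any algorithm that computes the quasiconvex envelope to guaranteed accuracy.

We prove three results.

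- For locally Lipschitz integrands with standard growth, as specified in (2.2) and (2.3), the error in the minimal value on level $r$ is at most $Cr^{-\alpha}$. A number of levels polynomial in $1/\epsilon$ therefore suffices for accuracy $\epsilon$, and the infimum is computable.
- The form of this bound is correct. Over one such class of integrands, with two variables and two unknowns, the worst-case error is at least $cr^{-12}$.
- Suppose that a function with bounded Hessian satisfies the quasiconvexity inequality, at every matrix, for the periodic test functions of level $s$. Then it becomes quasiconvex after the addition of a quadratic term of size $O(s^{-1/2})$.

Several of our tools are borrowed. Averaging over the position of cuts comes from Baker [2], and random dyadic grids from [23]. Müller [22] used Haar expansions to prove quasiconvexity on diagonal matrices. Smoothing the solution of a Bellman recursion is Krylov's device [18]. We also use Lipschitz truncation [1, 11, 12, 19, 26] and staircase laminates [9].

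Section 2 describes the problem and a recursive construction of models and trial functions. Section 3 presents the slowly converging example. The analysis is in Section 4, whose main results are Theorem 4.5 (the test for quasiconvexity), Theorem 4.9 (the error bound) and Corollary 4.10 (computability). Section 5 discusses limitations and perspectives.

## 2. Multiscale problems and recursive models

Let $\Omega=(0,1)^d$, and equip $\mathbb M=\mathbb R^{m\times d}$ with the Frobenius norm. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\operatorname{avg}_A$ for the mean over a set $A$. Integrals without a domain are over $\Omega$. We consider the problem

$$f^*=\inf_{v\in W^{1,p}_0(\Omega;\mathbb R^m)}f(v),\qquad f(v)=\int W(x,v,\nabla v)\,dx. \tag{2.1}$$

We assume that, for some $p>1$ and $\kappa\ge1$,

$$\kappa^{-1}|\xi|^p-\kappa\le W(x,u,\xi)\le\kappa(1+|u|^p+|\xi|^p), \tag{2.2}$$

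and that, for every $R\geq 1$ and whenever $|u|,|u'|,|\xi|,|\xi'|\le R$,

$$|W(x,u,\xi)-W(x',u',\xi')|\le\kappa R^p\,(|x-x'|+|u-u'|+|\xi-\xi'|). \tag{2.3}$$

Affine boundary data can be absorbed in $W$. The same holds for Lipschitz loads, after an integration by parts.

*Level* $i$ consists of the set $\mathcal Q_i$ of dyadic subcubes of $\Omega$ of side $2^{-i}$. Each is divided into $d!$ simplices by the hyperplanes $x_j-x_{j'}\in2^{-i}\mathbb Z$. These (Kuhn) triangulations are nested. We use the following notation.

- $V_i$ is the space of continuous, piecewise affine, $\mathbb R^m$-valued functions of level $i$ that vanish on $\partial\Omega$.
- $P_i$ is the corresponding space with periodic boundary conditions.
- $I_i$ is nodal interpolation on level $i$.
- $E_i$ replaces a function by its mean on each cube of $\mathcal Q_i$.

Each simplex has exactly one edge parallel to each axis. The partial derivatives of a piecewise affine function are the difference quotients along these edges.

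Our object of study is

$$f_r^*=\min_{v\in V_r}f(v).$$

A continuous function $U:\mathbb M\to\mathbb R$ is *quasiconvex* if $\int U(\xi+\nabla v)\ge U(\xi)$ for all $\xi\in\mathbb M$ and $v\in W_0^{1,\infty}(\Omega;\mathbb R^m)$. Such a function is convex along rank-one lines. If $W$ depends only on $\xi$, the largest quasiconvex function below it is

$$W^{\rm qc}(\xi)=\inf_{v\in W_0^{1,\infty}}\int W(\xi+\nabla v) \tag{2.4}$$

(see Chapters 5 and 6 of [10]).

We now introduce the models. Call $G:\mathbb M\to\mathbb R$ *normalized* if it is 2-Lipschitz and

$$1+|\xi|\le G(\xi)\le4+|\xi|. \tag{2.5}$$

Given a normalized $G$ and an integer $s\ge1$, define

$$G_0=G,\qquad G_{j}(\xi)=\min_{\psi\in P_s}\int G_{j-1}(\xi+\nabla\psi)\quad(j\ge1). \tag{2.6}$$

Each model thus accounts for one more layer of oscillations than its predecessor. The minimum is attained because of (2.5), and the choice $\psi=0$ shows that $G_j\le G_{j-1}$. Since $\nabla\psi$ has mean zero, Jensen's inequality preserves the lower bound in (2.5). The Lipschitz constant is also preserved, so every $G_j$ is normalized.

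The following algorithm turns the decrease predicted by $G_j$ into a function on a finer level. Its data are an index $j\geq 0$, a level $i$, a simplex $T$ of that level and a matrix $\xi$.

> **Algorithm 2.1: REFINE$(j,i,T,\xi)$**
>
> **Step 0: Termination.** If $j=0$, return the zero function.
>
> **Step 1: Model minimization.** Choose a minimizer $\psi$ in (2.6) with $\int\psi=0$.
>
> **Step 2: Prolongation.** Set $h=2^{-i-s}$ and $\chi(x)=\min[1,\operatorname{dist}(x,\mathbb R^d\setminus T)/h]$. Define
> $$z=I_{i+2s}\big[h\,\chi\,\psi(\cdot/h)\big].$$
>
> **Step 3: Recursion.** For each simplex $T'\subset T$ of level $i+2s$, let $Z_{T'}$ be the output of REFINE$(j-1,\,i+2s,\,T',\,\xi+\nabla z|_{T'})$.
>
> **Step 4: Return** $Z=z+\sum_{T'}Z_{T'}$.

The output belongs to $V_{i+2sj}$ and vanishes outside $T$. We shall show that, with $j$ and $s$ polynomial in $1/\epsilon$, this construction competes to within $\epsilon$ with functions oscillating on arbitrarily many scales.

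## 3. A slowly converging example

Before starting the analysis, we show what kind of bound can be expected. In this section $d=m=2$, and $C$ denotes absolute constants.

### 3.1. Definition of the example

Let

$$\Phi(a,b)=\tfrac13(a-b)_+^3-ab^2+\tfrac13b^3=\tfrac13(b-a)_+^3-a^2b+\tfrac13a^3. \tag{3.1}$$

For $\nu,\rho\in(0,1]$, set $g(a,b)=\Phi(a,b)-\nu|a-b|$ and

$$W(\xi)=\rho\,g(\xi_{11},\xi_{22})+\xi_{12}^2+\xi_{21}^2+(|\xi|-2)_+^4. \tag{3.2}$$

This integrand satisfies (2.2) and (2.3) with $p=4$ and with $\kappa$ independent of $\nu$ and $\rho$.

One symmetric oscillation in either variable lowers $g$ very little: for $\tau\ge0$,

$$\tfrac12\,[g(a+\tau,b)+g(a-\tau,b)]\ge g(a,b)-\nu^{3/2}, \tag{3.3}$$

and likewise in $b$, by symmetry. To see this, put $z=a-b$ and $y=(\tau-|z|)_+$. Averaging over $\pm\tau$ increases $|a-b|$ by $y$. It does not decrease $\Phi$, which is convex in $a$. If $y>0$, it increases $\Phi$ by $\frac16(z+\tau)^3-\frac13z_+^3\ge\frac16y^3$. Since $\frac16y^3-\nu y\ge-\nu^{3/2}$, (3.3) follows.

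### 3.2. A lower bound on the error

THEOREM 3.1. *There is a constant $c>0$ such that, for every $r\ge1$, the parameters in (3.2) can be chosen so that*

$$f_r^*-f^*\ge c\,r^{-12}.$$

*Proof.* We first bound $f^*$ from above. The function $W^{\rm qc}(\operatorname{diag}(a,b))$ is convex in each variable and is at most $\rho g$ on $[-1,1]^2$.

Let $1/\tau$ be a positive integer and place a unit mass at $(0,0)$. For $t=0,\tau,\dots,1-\tau$, perform two splittings that preserve the barycentre:

- split the mass at $(t,t)$ between $(-1,t)$ and $(t+\tau,t)$;
- split the mass at $(t+\tau,t)$ between $(t+\tau,-1)$ and $(t+\tau,t+\tau)$.

Each splitting sends the fraction $(1+t)/(1+t+\tau)$ to its second point. Hence mass $1/4$ reaches $(1,1)$, and the rest ends where $|a-b|\ge1$. By (3.1), the first splitting raises the mean of $\Phi$ by at most $\tau^3/3$, and the second leaves it unchanged. The final mean of $g$ is therefore at most $\tau^2/3-3\nu/4$. Letting $\tau\to0$ gives

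$$f^*\le W^{\rm qc}(0)\le-\tfrac34\rho\nu. \tag{3.4}$$

Now let $v$ minimize $f$ on $V_r$. From $f(v)\le f(0)=0$ we obtain $\|\nabla v\|_{L^4}\le C$. Put

$$Y=(\partial_1v_1,\partial_2v_2),\qquad\eta^2=\|\partial_2v_1\|^2+\|\partial_1v_2\|^2.$$

For $0\le i<r$, define $Y_i$ on each $Q\in\mathcal Q_i$ as follows. Its first component averages $\partial_1v_1$ over the left and right halves of $Q$. Its second averages $\partial_2v_2$ over the lower and upper halves. On the four quarters of $Q$, the field $Y_i$ takes the values $E_iY+(\pm\tau,\pm\tau')$ for some $\tau$ and $\tau'$. Two applications of (3.3) give

$$\int g(Y_i)\ge\int g(E_iY)-2\nu^{3/2}. \tag{3.5}$$

We next compare $Y_i$ with $E_{i+1}Y$, by a one-level form of an estimate in [22]. Rescale $Q$ to $(0,2)^2$ and set

$$\zeta(x_1)=\int_0^1[v_1(x_1,x_2+1)-v_1(x_1,x_2)]\,dx_2.$$

The means of $\partial_1v_1$ on vertically adjacent quarters differ by $\zeta(1)-\zeta(0)$ or by $\zeta(2)-\zeta(1)$. Moreover,

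$$\sup\zeta^2\le C\|\zeta\|_{L^2}\|\zeta\|_{H^1}\le C\|\partial_2v_1\|_{L^2(Q)}\|\nabla v_1\|_{L^2(Q)}.$$

The same argument applies to $v_2$. Scaling back and summing over $Q$ with the Cauchy–Schwarz inequality, we find that $\|E_{i+1}Y-Y_i\|^2\le C\eta$.

In addition, $\partial_1v+\partial_2v$ is constant on each square of level $r$, so $\|Y-E_rY\|\le\eta$. All these fields are bounded in $L^4$, and the local Lipschitz constant of $g$ grows quadratically. Summing (3.5), and using $E_0Y=0$ and $\eta\le C$, we deduce that

$$\int g(Y)\ge-2r\nu^{3/2}-Cr\eta^{1/2}.$$

Consequently, for an absolute constant $C'$,

$$f_r^*\ge-2\rho r\nu^{3/2}-C\rho r\eta^{1/2}+\eta^2\ge-2\rho r\nu^{3/2}-C'(\rho r)^{4/3}.$$

Choose $\nu=1/(64r^2)$ and $\rho=c'r^{-10}$, with $c'$ a sufficiently small absolute constant. Each of the last two terms then has modulus at most $\rho\nu/4$. Together with (3.4), this gives $f_r^*-f^*\ge\rho\nu/4$. □

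No positive power of the mesh size can therefore bound the error uniformly over this class. A negative power of the number of levels is the most that can be hoped for.

## 4. Convergence of the minimal values

Up to and including Theorem 4.7, the letter $C$ denotes constants that depend only on $d$ and $m$. We first verify that Algorithm 2.1 nearly achieves the value predicted by the model.

LEMMA 4.1. *Let $G$ be normalized and let $Z$ be the output of REFINE$(j,i,T,\xi)$. Then*

$$\operatorname{avg}_TG(\xi+\nabla Z)\le(1+C2^{-s})^j\,G_j(\xi),\qquad \operatorname{avg}_T|Z|\le C2^{-i}(1+C2^{-s})^j\,G_j(\xi). \tag{4.1}$$

*Proof.* The case $j=0$ is clear, so let $j\ge1$. By (2.5) and (2.6), both $\int|\xi+\nabla\psi|$ and $|\xi|$ are at most $G_j(\xi)$. Poincaré's inequality then gives $\int(|\psi|+|\nabla\psi|)\le CG_j(\xi)$.

The function $\chi$ is bounded by one and is $h^{-1}$-Lipschitz. We apply the product rule to difference quotients, and recall that the maximum modulus of an affine function on a simplex is at most $C$ times its mean modulus. This yields, for every $Q\in\mathcal Q_{i+s}$,

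$$\operatorname{avg}_Q|z|\le Ch\,G_j(\xi),\qquad\operatorname{avg}_Q|\nabla z|\le C\,G_j(\xi). \tag{4.2}$$

If $\chi=1$ on $Q$, then $Q$ carries one full period of $\psi(\cdot/h)$, and the mean of $G_{j-1}(\xi+\nabla z)$ over $Q$ equals $G_j(\xi)$. The other cubes that meet $T$ lie within distance $Ch$ of $\partial T$, so their total volume is at most $C2^{-s}|T|$. On each of them the same mean is at most $CG_j(\xi)$, by (2.5) and (4.2). Hence

$$\operatorname{avg}_TG_{j-1}(\xi+\nabla z)\le(1+C2^{-s})\,G_j(\xi). \tag{4.3}$$

Induction on $j$ gives the first part of (4.1). By (4.2) and (4.3), the corrections made at recursion depth $n$ have mean modulus over $T$ at most $C2^{-i-2sn}(1+C2^{-s})^nG_j(\xi)$. Summing over $n<j$ gives the second part. □

We now extract from the models a smooth function that is almost quasiconvex on level $s$. For $H,\mu\ge0$, let $\mathcal U(s,H,\mu)$ be the set of $U\in C^2(\mathbb M)$ whose Hessian is bounded by $H$ in operator norm and which satisfy

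$$\int U(\xi+\nabla\psi)\ge U(\xi)-\mu\|\nabla\psi\|^2\qquad\text{for all }\xi\in\mathbb M,\ \psi\in P_s. \tag{4.4}$$

The defect in (4.4) must be proportional to $\|\nabla\psi\|^2$, because it will be summed over infinitely many levels. We obtain this by superposing random translates of a weak oscillation. This amplifies it without using any additional level.

LEMMA 4.2. *Let $G$ be normalized, let $s,k\ge1$ be integers and let $J=k^5$. There is a 2-Lipschitz function $U\in\mathcal U(s,Ck,C/k)$ such that*

$$G_J-2/k\le U\le G+2/k. \tag{4.5}$$

*Proof.* Let $\bar G=J^{-1}\sum_{j=0}^{J-1}G_j$, so that $G_J\le\bar G\le G$. By (2.5) and (2.6), every $\psi\in P_s$ satisfies

$$\int\bar G(\xi+\nabla\psi)\ge\frac1J\sum_{j=1}^{J}G_j(\xi)\ge\bar G(\xi)-\frac3J.$$

Let $U$ be the convolution of $\bar G$ with a standard nonnegative mollifier of radius $1/k$. Then $U$ is 2-Lipschitz and satisfies (4.5). Its second derivative is bounded by $Ck$, and its fourth by $H_4=Ck^3$. Convolution preserves the last inequality, so

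$$\int U(\xi+\nabla\psi)\ge U(\xi)-3/J\qquad\text{for all }\xi\in\mathbb M,\ \psi\in P_s. \tag{4.6}$$

Fix $\psi\in P_s$ with $\sigma=\|\nabla\psi\|^2>0$. If $\sigma\ge k^{-4}$, then (4.6) already gives (4.4) with $\mu=3/k$. Otherwise, choose an integer $N$ with $k^{-4}\le N\sigma\le2k^{-4}$. Let $t_1,\dots,t_N$ be independent and uniformly distributed on the finite group $2^{-s}\mathbb Z^d/\mathbb Z^d$.

Fix a point $y$ interior to a simplex of level $s$. The matrices $X_n=\nabla\psi(y+t_n)$ are independent and identically distributed. Each column of $X_n$ is the difference quotient of $\psi$ along a uniformly chosen edge parallel to the corresponding axis. By periodicity, $\mathbb EX_n=0$. The value $\mathbb E|X_n|^2$ does not depend on $y$, and integration over $y$ shows that it equals $\sigma$.

Define

$$a_y(\xi)=\mathbb E\,U(\xi+X_1)-U(\xi).$$

Taylor's theorem applied to $\nabla^2U$ shows that the Hessian of $a_y$ is bounded by $H_4\sigma/2$. The sum $S_n=X_1+\dots+X_n$ has mean zero and second moment $n\sigma$. By independence and a second use of Taylor's theorem,

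$$\mathbb E\,U(\xi+S_N)-U(\xi)=\sum_{n=0}^{N-1}\mathbb E\,a_y(\xi+S_n)\le Na_y(\xi)+\tfrac18H_4N^2\sigma^2.$$

We integrate this over $y$. For every outcome, $\sum_n\psi(\cdot+t_n)$ belongs to $P_s$. The integral of the left-hand side is therefore at least $-3/J$, by (4.6). It follows that

$$\int U(\xi+\nabla\psi)-U(\xi)=\int a_y(\xi)\,dy\ge-\Big[\frac3{JN\sigma}+\frac{H_4N\sigma}8\Big]\sigma\ge-\frac Ck\,\sigma.\qquad\square$$

The next step decomposes an arbitrary gradient into increments that are close to gradients of level $s$. Let $v$ be a periodic $H^1$ function. For $Q\in\mathcal Q_i$, let $D_Q$ be the restriction of $E_{i+s}\nabla v-E_i\nabla v$ to $Q$, transported to $\Omega$ by translating and dilating the independent variable. It has mean zero.

Let $\Pi_iv\in P_i$ be the function whose value at a node $x$ is the mean of $v$ over $x+[0,2^{-i}]^d$. With distances measured in $L^2(\Omega;\mathbb M)$, define

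$$q_i(v)=\sum_{Q\in\mathcal Q_i}|Q|\operatorname{dist}(D_Q,\nabla P_s)^2,\qquad b_i(v)=\|\nabla\Pi_iv-E_i\nabla v\|^2.$$

Note that each partial derivative of $\Pi_iv$ at a point is a weighted mean of the same derivative of $v$, taken within distance $C2^{-i}$ of that point.

LEMMA 4.3. *For every periodic $H^1$ function $v$ and every $s\ge1$, there are a level $\ell\in\{s,\dots,2s-1\}$ and a vector $t\in[0,2^{-s})^d$ such that $\tilde v=v(\cdot+t)$ satisfies*

$$b_\ell(\tilde v)+\sum_{n\ge0}q_{\ell+ns}(\tilde v)\le\frac Cs\,\|\nabla v\|^2. \tag{4.7}$$

*Proof.* Both $q_i$ and $b_i$ are squared Hilbert norms of bounded linear maps that annihilate constants and act on each component separately. We may thus assume that $m=1$ and extend these maps to complex-valued functions.

Consider first a plane wave $v(x)=|\omega|^{-1}\exp(\iota\,\omega\cdot x)$, where $\iota^2=-1$ and $0\ne\omega\in2\pi\mathbb Z^d$. Put $a=2^{-i}|\omega|$. After a cube $Q\in\mathcal Q_i$ is rescaled to $\Omega$, the field $\nabla v$ becomes a unimodular multiple of $\nabla e$, where $e(y)=a^{-1}\exp(\iota\,2^{-i}\omega\cdot y)$. For every $j\geq 0$,

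$$|\nabla e-E_j\nabla e|\le C2^{-j}a,\qquad|E_j\nabla e|\le C2^j/a. \tag{4.8}$$

The first bound holds because $\nabla e$ is $a$-Lipschitz. The second follows by integrating along an axis on which $\omega$ has a component of largest modulus.

We have $q_i(v)=\operatorname{dist}(D,\nabla P_s)^2$ with $D=E_s\nabla e-E_0\nabla e$. There are three cases.

1. If $a\le1$, then (4.8) gives $q_i(v)\le\|D\|^2\le Ca^2$.
2. If $a\ge2^s$, then (4.8) gives $q_i(v)\le\|D\|^2\le C(2^s/a)^2$.
3. If $1<a<2^s$, let $\chi=\min[1,a\operatorname{dist}(\cdot,\partial\Omega)]$ and $\psi=I_s(\chi e)$. The function $\chi e$ is 2-Lipschitz and vanishes on $\partial\Omega$, so $\psi\in P_s$ and $|\nabla\psi|\le C$. On the simplices where $\chi=1$ we have $|\nabla\psi-\nabla e|\le C2^{-s}a$. The other simplices have total volume at most $C/a$. With (4.8), this gives $q_i(v)\le C[a^{-1}+(2^{-s}a)^2]$.

Writing $\gamma(a)=\min[a,1/a]$, we have $q_i(v)\le C[\gamma(a)+\gamma(2^{-s}a)]$ in all cases.

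Next, $\nabla\Pi_iv$ and $E_i\nabla v$ both differ from $\nabla v$ by at most $Ca$, since their entries are local means. Both are also bounded by $C/a$: the first because the nodal values are bounded by $|\omega|^{-1}$, the second by (4.8). Hence $b_i(v)\le C\gamma(a)$. Since $\sum_{i\in\mathbb Z}\gamma(2^{-i}a)\le4$ for every $a>0$, each plane wave satisfies

$$\sum_{i\ge s}[q_i(v)+b_i(v)]\le C. \tag{4.9}$$

Now let $v$ be arbitrary. For $i\ge s$, the function $t\mapsto(q_i+b_i)(v(\cdot+t))$ is $2^{-i}\mathbb Z^d$-periodic. Its mean over $[0,2^{-s})^d$ therefore equals its mean over $\Omega$. In the latter mean, the cross terms between distinct Fourier modes of $v$ vanish. By (4.9) and Parseval's identity,

$$\operatorname{avg}_{t\in[0,2^{-s})^d}\ \sum_{i\ge s}(q_i+b_i)(v(\cdot+t))\le C\|\nabla v\|^2.$$

Choose $t$ for which the sum does not exceed this bound. The levels $i\ge s$ split into the $s$ progressions $\{\ell+ns\}_{n\ge0}$, and one of these contributes at most the fraction $1/s$ of the sum. □

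This decomposition allows (4.4) to be applied on all scales.

LEMMA 4.4. *Let $v$, $\tilde v$ and $\ell$ be as in Lemma 4.3, and let $U^Q\in\mathcal U(s,H,\mu)$ for each $Q\in\mathcal Q_\ell$. Then*

$$\sum_{Q\in\mathcal Q_\ell}\int_QU^Q(E_\ell\nabla\tilde v)\le\sum_{Q\in\mathcal Q_\ell}\int_QU^Q(\nabla\tilde v)+\Big(\mu+\frac{CH}{\sqrt s}\Big)\|\nabla v\|^2. \tag{4.10}$$

*Proof.* Let $U\in\mathcal U(s,H,\mu)$, and let $D\in L^2(\Omega;\mathbb M)$ have mean zero. Let $\nabla\psi$ be the orthogonal projection of $D$ on $\nabla P_s$, so that $\|\nabla\psi\|\le\|D\|$. The remainder $R(z)=U(\xi+z)-U(\xi)-\langle\nabla U(\xi),z\rangle$ satisfies

$$|R(z)-R(z')|\le\tfrac12H(|z|+|z'|)\,|z-z'|.$$

Since $D$ and $\nabla\psi$ both have mean zero, (4.4) implies that

$$\int U(\xi+D)\ge U(\xi)-\mu\|D\|^2-H\|D\|\operatorname{dist}(D,\nabla P_s). \tag{4.11}$$

We apply (4.11) on every cube $Q'$ of every level $\ell+ns$. Here $\xi$ is the mean of $\nabla\tilde v$ on $Q'$, the field $D=D_{Q'}$ is formed from $\tilde v$, and $U=U^Q$ for the cube $Q\in\mathcal Q_\ell$ containing $Q'$. After multiplication by $|Q'|$ and summation, the terms involving $U^Q$ telescope. Passage to the limit is justified because $E_i\nabla\tilde v\to\nabla\tilde v$ in $L^2$ and each $U^Q$ has a bounded Hessian.

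The differences $E_{\ell+(n+1)s}\nabla\tilde v-E_{\ell+ns}\nabla\tilde v$ are mutually orthogonal, so

$$\sum_{Q'}|Q'|\,\|D_{Q'}\|^2\le\|\nabla v\|^2.$$

The Cauchy–Schwarz inequality and (4.7) then bound the sum of the error terms as stated. □

A first consequence is of independent interest.

THEOREM 4.5. *Let $U\in C^2(\mathbb M)$ have Hessian bounded by $H$, and suppose that (4.4) holds for some $s\ge1$ and $\mu\ge0$. Then*

$$\xi\mapsto U(\xi)+\big(\mu+CHs^{-1/2}\big)|\xi|^2$$

*is quasiconvex, where $C$ depends only on $d$ and $m$.*

*Proof.* Fix $\xi$ and $\varphi\in W_0^{1,\infty}$. Extend $\varphi$ periodically and let $v(x)=4^{-s}\varphi(4^sx)$. Every cube of level $\ell<2s$ contains a whole number of periods of any translate of $v$. Hence $E_\ell\nabla\tilde v=0$. Moreover, $\nabla\tilde v$ has the same distribution as $\nabla\varphi$. Lemma 4.4 with $U^Q=U(\xi+\cdot)$ gives

$$U(\xi)\le\int U(\xi+\nabla\varphi)+(\mu+CHs^{-1/2})\|\nabla\varphi\|^2.$$

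The result follows because $\|\nabla\varphi\|^2=\int|\xi+\nabla\varphi|^2-|\xi|^2$. □

To return to problem (2.1), we need to control large gradients. Let $\mathcal M$ be the centred Hardy–Littlewood maximal operator, applied to functions extended by zero. It satisfies the weak-type inequality

$$|\{\mathcal Mg>\lambda\}|\le C\lambda^{-1}\int|g|. \tag{4.12}$$

We also use the Lipschitz truncation theorem [1, 12]. It states that there is $c_0=c_0(d,m)\geq 1$ such that, for every $u\in W_0^{1,1}(\Omega;\mathbb R^m)$ and $\lambda>0$, some $u^{[\lambda]}\in W^{1,\infty}_0(\Omega;\mathbb R^m)$ satisfies

$$|\nabla u^{[\lambda]}|\le c_0\lambda,\qquad u^{[\lambda]}=u\ \text{ almost everywhere on }\{\mathcal M|\nabla u|\le\lambda\}. \tag{4.13}$$

The gradients then also agree almost everywhere on that set. The following discrete form is in the spirit of [11, 26].

LEMMA 4.6. *There are constants $c_1,c_2\ge1$, depending only on $d$ and $m$, with the following property. For each $w\in V_r$ there is $\hat w\in V_r$ with $|\nabla\hat w|\le c_1$ that equals $w$ outside a union of simplices of volume at most $c_2\int(|\nabla w|-1)_+$.*

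*Proof.* Let $g=(|\nabla w|-1)_+$ and $\hat w=I_rw^{[2]}$. Then $|\nabla\hat w|\le2\sqrt d\,c_0$. Since $\mathcal M|\nabla w|\le1+\mathcal Mg$, we have $\hat w=w$ on every simplex throughout which $\mathcal Mg\le1$.

Let $T$ be any other simplex. Some ball centred in $T$ has $g$-mean larger than one. If its radius is at least $2^{-r}$, it lies in a ball of comparable radius around any point of $T$. If its radius is smaller, it meets a simplex on which $g>1$, and this simplex lies within distance $C2^{-r}$ of every point of $T$. In both cases $\mathcal Mg> 1/C$ throughout $T$, and (4.12) completes the proof. □

We can now show that every Lipschitz function can be matched on a level that is independent of how finely the function oscillates.

THEOREM 4.7. *Let $F:\bar\Omega\times\mathbb R^m\times\mathbb M\to[-1,1]$ be 1-Lipschitz in each of its three arguments, and let $v\in W_0^{1,\infty}(\Omega;\mathbb R^m)$ satisfy $|\nabla v|\le1$. For every $r\ge1$ there is $\hat w\in V_r$ with $|\nabla\hat w|\le c_1$ and*

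$$\int F(x,\hat w,\nabla\hat w)\le\int F(x,v,\nabla v)+Cr^{-1/9}. \tag{4.14}$$

*Proof.* For $r$ below any fixed threshold we may take $\hat w=0$. We therefore assume that $r$ is large, and set

$$k=\lfloor(r/4)^{1/9}\rfloor,\qquad s=k^4,\qquad J=k^5.$$

In particular, we may assume that $2\sqrt d\,2^{-s}\le1/k$. Define

$$G(x,u,\xi)=\frac{F(x,u,\xi)}{2c_2}+3+(|\xi|-1)_+. \tag{4.15}$$

This function is normalized in $\xi$ and is 1-Lipschitz in $x$ and in $u$.

We first prepare $v$. Multiply it by $\min[1,(k\operatorname{dist}(\cdot,\partial\Omega)-1)_+]$. Since $|v|\le\operatorname{dist}(\cdot,\partial\Omega)$, the product has gradient bounded by 3. It differs from $v$ on a set of volume at most $C/k$. Extend it periodically, and apply Lemma 4.3 to obtain a level $\ell$ and a translate $\tilde v$.

The function $\tilde v$ vanishes within distance $\sqrt d\,2^{-s}$ of $\partial\Omega$. Hence $w_0=\Pi_\ell\tilde v$ belongs to $V_\ell$. It satisfies $|\nabla w_0|\le C$ and $|w_0-\tilde v|\le C2^{-\ell}$.

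For $Q\in\mathcal Q_\ell$ with centre $x_Q$, put $G^Q=G(x_Q,\tilde v(x_Q),\cdot)$. The cut-off changes the integral of $G$ by at most $C/k$. The translation and the freezing of $(x,u)$ each change it by at most $C2^{-s}$. Thus

$$\sum_Q\int_QG^Q(\nabla\tilde v)\le\int G(x,v,\nabla v)+C/k. \tag{4.16}$$

Let $G^Q_J$ and $U^Q$ be obtained from $G^Q$ by (2.6) and Lemma 4.2. We use (4.5), then the bound on $b_\ell$ in (4.7), then (4.10), and finally (4.5) again. Since $Ck/\sqrt s=C/k$, this gives

$$\begin{aligned}
\sum_Q\int_QG_J^Q(\nabla w_0)&\le\sum_Q\int_QU^Q(\nabla w_0)+2/k\\
&\le\sum_Q\int_QU^Q(E_\ell\nabla\tilde v)+C/k\\
&\le\sum_Q\int_QU^Q(\nabla\tilde v)+C/k\\
&\le\sum_Q\int_QG^Q(\nabla\tilde v)+C/k.
\end{aligned} \tag{4.17}$$

On each simplex $T\subset Q$ of level $\ell$, call REFINE$(J,\ell,T,\nabla w_0|_T)$ with the integrand $G^Q$. Add all the outputs to $w_0$ and call the result $w$. It belongs to $V_r$, because $\ell+2sJ\le4k^9\le r$.

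We have $(1+C2^{-s})^J\le1+C/k$ and $G^Q_J(\nabla w_0)\le C$. Lemma 4.1 therefore yields

$$\sum_Q\int_QG^Q(\nabla w)\le\sum_Q\int_QG_J^Q(\nabla w_0)+C/k,\qquad\int|w-\tilde v|\le C2^{-\ell}.$$

By the second bound, replacing $G^Q(\nabla w)$ by $G(x,w,\nabla w)$ costs at most $C2^{-\ell}$. With (4.16) and (4.17), we obtain

$$\int G(x,w,\nabla w)\le\int G(x,v,\nabla v)+C/k.$$

In view of (4.15) and $|\nabla v|\le1$, this means that

$$\int F(x,w,\nabla w)+2c_2\int(|\nabla w|-1)_+\le\int F(x,v,\nabla v)+C/k.$$

Let $\hat w$ be given by Lemma 4.6. Since $|F|\le1$, the left-hand side is at least $\int F(x,\hat w,\nabla\hat w)$, and (4.14) follows. □

From now on, constants may also depend on $p$ and $\kappa$. It remains to show that (2.1) has near-minimizers with moderate Lipschitz constants. We use the truncation method of Lewis [19].

LEMMA 4.8. *There is $\beta=\beta(d,m,p,\kappa)>0$ such that, for every $\lambda\ge1$, some $v\in W_0^{1,\infty}(\Omega;\mathbb R^m)$ satisfies $|\nabla v|\le c_0\lambda$ and $f(v)\le f^*+C\lambda^{-\beta}$.*

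*Proof.* Let $\eta\in(0,1]$ and choose $u$ with $f(u)\le f^*+\eta$. Define

$$\Theta(\lambda)=\int_{\{|\nabla u|>\lambda\}}|\nabla u|^p,\qquad B_\lambda=\Omega\cap\{\mathcal M|\nabla u|>\lambda\}.$$

By (2.2) and $f^*\le f(0)$, we have $\Theta\le C$. For $\lambda\ge1$, (2.2) and (4.13) give

$$-\eta\le f(u^{[\lambda]})-f(u)\le C\lambda^p|B_\lambda|-\kappa^{-1}\Theta(\lambda). \tag{4.18}$$

Here we used that $|u^{[\lambda]}|\le c_0\lambda$ and that $B_\lambda$ contains $\{|\nabla u|>\lambda\}$ up to a null set.

Applying (4.12) to $|\nabla u|$ restricted to $\{|\nabla u|>\lambda/2\}$, we obtain, for every $a\ge1$,

$$\lambda^p|B_\lambda|\le C\lambda^{p-1}\int_{\{|\nabla u|>\lambda/2\}}|\nabla u|\le C\big[\Theta(\lambda/2)-\Theta(a\lambda)+a^{1-p}\Theta(a\lambda)\big]. \tag{4.19}$$

Hence there is $C_1\geq 1$, independent of $a$, $\lambda$ and $\eta$, such that

$$\Theta(a\lambda)\le\Theta(\lambda)\le C_1\big[\Theta(\lambda/2)-\Theta(a\lambda)+a^{1-p}\Theta(a\lambda)\big]+\kappa\eta.$$

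Fix $a$ with $C_1a^{1-p}=\frac12$, and put $\theta=C_1/(C_1+\frac12)<1$. Then $\Theta(a\lambda)\le\theta\,\Theta(\lambda/2)+\kappa\eta$ for all $\lambda\ge1$. Iteration gives

$$\Theta(\lambda/2)\le C(\lambda^{-\beta}+\eta),\qquad\beta=\frac{\log(1/\theta)}{\log(2a)}.$$

By (4.18) and (4.19), $f(u^{[\lambda]})\le f(u)+C\Theta(\lambda/2)$. Since $\beta$ does not depend on $\eta$, we may take $\eta=\lambda^{-\beta}$ and $v=u^{[\lambda]}$. □

We are now ready to prove the error bound.

THEOREM 4.9. *Suppose that $W$ satisfies (2.2) and (2.3). There are constants $C$ and $\alpha>0$, depending only on $d$, $m$, $p$ and $\kappa$, such that*

$$0\le f_r^*-f^*\le C\,r^{-\alpha}\qquad\text{for all }r\ge1. \tag{4.20}$$

*If (2.1) has a minimizing sequence with gradients bounded by some $\Lambda\ge1$, then also $f_r^*-f^*\le C\Lambda^{p+1}r^{-1/9}$.*

*Proof.* Let $v\in W_0^{1,\infty}$ satisfy $|\nabla v|\le\Lambda$, where $\Lambda\geq 1$. Let $\pi$ denote projection on the ball of radius $c_1$ about the origin, in $\mathbb R^m$ or in $\mathbb M$. By (2.2) and (2.3), the function

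$$F(x,u,\xi)=\frac{W(x,\Lambda\pi(u),\Lambda\pi(\xi))}{C_2\Lambda^{p+1}}$$

satisfies the assumptions of Theorem 4.7 for a suitable $C_2=C_2(d,m,p,\kappa)$.

Apply that theorem to $v/\Lambda$. Both $v/\Lambda$ and $\hat w$ vanish on $\partial\Omega$ and have gradients bounded by $c_1$. The projections therefore leave them and their gradients unchanged, and

$$f_r^*\le f(\Lambda\hat w)\le f(v)+C\Lambda^{p+1}r^{-1/9}. \tag{4.21}$$

This proves the second statement. For the first, take $v$ from Lemma 4.8 and $\Lambda=c_0\lambda$. Then

$$f_r^*-f^*\le C\big(\lambda^{-\beta}+\lambda^{p+1}r^{-1/9}\big).$$

The choice $\lambda=r^{1/(9(p+1+\beta))}$ gives (4.20) with $\alpha=\beta/(9(p+1+\beta))$. □

We make three comments on this result.

1. The number of levels needed for accuracy $\epsilon$ is $O(\epsilon^{-1/\alpha})$. By Theorem 3.1, it is at least of order $\epsilon^{-1/12}$ in the worst case over the class considered there.
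2. A global minimizer on level $r_0$ is optimal to within $Cr_0^{-\alpha}$ on every finer level. In particular, $f_{r_0}^*-Cr_0^{-\alpha}$ is a lower bound on the objective for all levels, of the kind assumed known in Theorem 4.10 of [15].
3. The bound does not depend on the special triangulation. The function $\Lambda\hat w$ used to prove (4.20) has gradient at most $Cr$. Interpolate it on any shape-regular simplicial mesh of $\Omega$ of size $h\le4^{-r}$. It changes only on elements that meet a face of level $r$, and these have total volume $O(2^{-r})$. The objective thus changes by $O(r^p2^{-r})$. Choosing $r$ as large as possible shows that the error on such meshes is $O(|\log h|^{-\alpha})$.

The theorem also supplies the stopping rule that a density argument lacks.

COROLLARY 4.10. *Fix $d$, $m$, $p$ and $\kappa$. There is an algorithm with the following property. Given $\epsilon\in(0,1)$ and arbitrarily accurate evaluations of an integrand satisfying (2.2) and (2.3), it returns an interval of length $\epsilon$ containing $f^*$. It uses at most $\exp(\exp(C\epsilon^{-1/\alpha}))$ evaluations and arithmetic operations. If $W$ depends only on its matrix argument, the same holds for $W^{\rm qc}(\xi)$, with constants that also depend on a bound for $|\xi|$.*

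*Proof.* Choose $r=O(\epsilon^{-1/\alpha})$ so that the proof of Theorem 4.9 provides $w\in V_r$ with $|\nabla w|\le Cr$ and $f(w)\le f^*+\epsilon/4$. Round its nodal values to multiples of $c\,\epsilon r^{-p}2^{-r}$. For a small enough constant $c$, (2.3) shows that $f$ changes by at most $\epsilon/4$.

There are at most $(Cr^{p+1}2^r/\epsilon)^{m2^{rd}}$ functions in $V_r$ with such nodal values and with gradient at most $Cr+1$. For each of them, the integrand is $O(r^{p+1})$-Lipschitz on every simplex. A Riemann sum therefore evaluates $f$ to within $\epsilon/4$, at a cost polynomial in $2^r$ and $1/\epsilon$. The least computed value lies in $[f^*-\epsilon/4,\ f^*+3\epsilon/4]$, which determines the required interval.

For the last statement, apply the first to $W(\xi+\cdot)$. By (2.4) and Lemma 4.8, the corresponding infimum is $W^{\rm qc}(\xi)$. □

## 5. Comments and perspectives

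Under (2.2) and (2.3) alone, we have bounded the gain that further refinement can bring in a nonconvex variational problem, and we have shown by example that such a bound must in general be logarithmic in the mesh size. The proof never identifies the optimal oscillations. Lemma 4.3 reduces arbitrary oscillations to layers of bounded depth, and Lemma 4.2 shows that boundedly many layers suffice.

The results have definite limits. They concern global minimal values, and do not assert that a local method such as that of [15] attains them. The algorithm of Corollary 4.10 establishes computability but is far from practical. The exponents in Theorems 3.1 and 4.9 do not match. The integrand in Theorem 3.1 also depends on $r$, so we have not exhibited a single integrand with a logarithmic rate.

Theorem 4.5 may be useful in its own right. Suppose that $U$ has bounded Hessian and that $U-\delta|\cdot|^2$ is quasiconvex for some $\delta>0$. Since quasiconvexity may equivalently be tested on periodic functions [10], this difference satisfies (4.4) with $\mu=0$ on every level. Conversely, that inequality on one sufficiently fine level proves that $U$ is quasiconvex. The theorem thus gives a sequence of sufficient conditions that eventually recognizes every such $U$, whether or not it is polyconvex.

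Finally, the argument rests mainly on the superposition of translates and on the behaviour of plane waves. It is therefore natural to try it for other linear differential constraints. Divergence-free fields would be relevant to bounds on composite materials. Second derivatives, which occur in the nonconvex test problem of [15], are not covered by the present theory.
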